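\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sig}{\Sigma_{\mathrm{PPCR}}}

\title{A Short Proof of the Privacy-Preserving\\ Cram\'er-Rao Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the privacy-preserving Cram\'er-Rao lower
bound (CRLB) of Ke, Wang and Zhang. A change of the parameter is split into a
shift of the measurement noise and a shift of the input of the privacy
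mechanism. The Cauchy-Schwarz inequality shows that the costs of the two shifts,
measured in squared Hellinger distance, at most add up. The cheapest split gives
the bound. The argument covers all admissible mechanisms, non-Gaussian noises
and singular privacy levels, and uses no score identities, conditional
expectations or matrix regularization.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

Measurements used for system identification, such as medical records or meter
readings, often have to be randomized before they are released. One way to
specify the protection is to cap the Fisher information that the released data
carry about the measurements \citep{farokhi2019}. It is then natural to ask how
much identification accuracy such a cap must cost.

\citet[Theorem~2]{ke2025} answer this question with an explicit matrix lower
bound, the privacy-preserving CRLB. It holds for every admissible mechanism, and
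they show that it is attained under Gaussian measurement noise. The purpose of
this paper is to derive that bound by a shorter and more elementary argument.

\subsection{Related Literature}

The proof of \citet{ke2025}, the only earlier one known to us, is in the style
of the proof of the Fisher information inequality by \citet{stam1959} and
\citet{blachman1965}. The output density is differentiated under the integral
sign in two ways, which gives two conditional-expectation formulas for its
score. These are combined with matrix weights, and the result is bounded using
conditional Jensen inequalities and an orthogonality relation. The privacy level
is then perturbed to make it invertible, and a limit is taken.

The idea of splitting a translation is not new. \citet{zamir1998} proves Stam's
inequality by distributing a translation between two independent summands and
applying data processing; \citet{liu2006} give variants. \citet{escher2012}
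optimize a similar split to bound the quantum Fisher information under phase
diffusion. The minimum over splits is the parallel sum of
\citet{anderson1969}. The relation between Hellinger distance and Fisher
information is also classical \citep{pitman1979,ibragimov1981}. What is done
here is to carry out Zamir's split for a mechanism that need not be additive,
and to do so with finite differences, so that no score has to be computed.

\subsection{Main Contributions}

\begin{enumerate}[label={\roman*)},leftmargin=2em]
\item The privacy-preserving CRLB is proved under its original hypotheses. The
whole argument is one calculus estimate (Lemma~\ref{lem}) and the three short
steps after Theorem~\ref{thm}. No result of \citet{ke2025} or
\citet{zamir1998} is used.
\item The proof gives more than the bound. It controls the Hellinger distance
between the output distributions at any two parameter values.
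\item As a by-product, the role of the regularity condition inherited from the
classical CRLB is settled. Without it the bound still holds for almost every
parameter, but it can fail at an individual parameter.
\end{enumerate}

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:main} contains the
proof, and Section~\ref{sec:concl} concludes. The appendices concern only
item~iii) and are not needed for the main theorem.

\emph{Notation.} For symmetric matrices, $A\le B$ means that $B-A$ is positive
semi-definite. The Hellinger affinity of two probability densities is
$\rho(q,q')=\int\sqrt{qq'}\in[0,1]$. Expanding the square gives
\begin{equation}\label{eq:hell}
4\int\big(\sqrt{q'}-\sqrt q\big)^2=8\big(1-\rho(q,q')\big).
\end{equation}

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Privacy Mechanisms}

Consider
\[
y=H\theta+w,\qquad z=M(y,d),
\]
with unknown $\theta\in\R^n$ and known $H\in\R^{m\times n}$. The measurement $y$
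is sensitive, and only $z$ is released. The privacy noise $d$ is independent of
$w$, and its law does not depend on $\theta$. Let $p(z|y)$ be the jointly
measurable conditional density or mass function of $z$. Integrals in $z$ are
taken with respect to its $\sigma$-finite reference measure. The following two
hypotheses are those of \citet{ke2025}.

\begin{defn}[Admissible mechanism]
A mechanism is admissible if $y\mapsto p(z|y)$ is continuous and piecewise
differentiable.
\end{defn}

\begin{assum}\label{ass}
The density $f$ of $w$ does not depend on $\theta$, and is continuous and
piecewise differentiable.
\end{assum}

The density of the output is therefore
\begin{equation}\label{eq:mix}
p_\theta(z)=\int f(w)\,p(z|H\theta+w)\dd w .
\end{equation}

\begin{rem}\label{rem:piece}
We read ``piecewise differentiable'' broadly, as differentiable off countably
many $C^1$ hypersurfaces, which may depend on $z$. All that is used is that
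almost every line in a given direction contains only countably many exceptional
points. This follows from Sard's theorem for the projection along that
direction. On such a line the fundamental theorem of calculus applies: a
function $\varphi$ that is continuous on $[\alpha,\beta]$ and differentiable off
a countable set satisfies
$|\varphi(\beta)-\varphi(\alpha)|\le\int_\alpha^\beta|\varphi'|$
\citep[Section~6.3]{cohn2013}.
\end{rem}

\subsection{Fisher Information Matrix and the Classical CRLB}

The Fisher information matrix of a family of densities $q(x|y)$ is
\[
\I_x(y)=\int_{\{q>0\}}\frac{\nabla_yq\,(\nabla_yq)^\top}{q}\dd x .
\]
This defines $\I_z(y)$ from $p(z|y)$ and $\I_z(\theta)$ from $p_\theta(z)$. The
translation family $f(x-y)$ has a constant information matrix $J$, which is
denoted by $\I_y(H\theta)$ in \citet{ke2025}. As their formula presupposes, $J$
is finite and invertible. The privacy constraint is $\I_z(y)\le S$ for all $y$,
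where $S\ge0$ may be singular.

For an estimate $\hat\theta(z)$, write
$C(\theta)=\E[(\hat\theta-\theta)(\hat\theta-\theta)^\top\mid\theta]$.
\citet{ke2025} pass from information to error through the classical CRLB of
\citet[Theorem~3.3]{shao2003}, and so inherit its regularity condition:
\begin{enumerate}[label=(R),leftmargin=2.5em]
\item $p_\theta(z)$ is differentiable in $\theta$, and $\int p_\theta\dd z$ and
$\int\hat\theta\,p_\theta\dd z$ can be differentiated under the integral sign.
\end{enumerate}
We make this condition explicit and recall the classical bound.

\begin{prop}[Classical CRLB]\label{prop}
If $\hat\theta$ is unbiased, {\rm(R)} holds, and $\I_z(\theta)\le P$ with $P>0$,
then $C(\theta)\ge P^{-1}$.
\end{prop}

\begin{proof}
By (R), $u^\top v=\int u^\top(\hat\theta-\theta)\,v^\top\nabla p_\theta\dd z$ for
all $u,v\in\R^n$, and $\nabla p_\theta=0$ wherever $p_\theta=0$. The
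Cauchy-Schwarz inequality gives
$(u^\top v)^2\le(u^\top C(\theta)u)(v^\top Pv)$. Take $v=P^{-1}u$.
\end{proof}

\subsection{Problem Statement}

When $H^\top SH$ is invertible, $S^{1/2}H$ has full column rank, and one can
define
\[
\Sig=\Big(H^\top S^{\frac12}\big(S^{\frac12}J^{-1}S^{\frac12}+I_m\big)^{-1}
S^{\frac12}H\Big)^{-1}.
\]
The goal is to prove $C(\theta)\ge\Sig$ for every admissible mechanism that
meets the privacy constraint.

\section{Main Results}\label{sec:main}

\subsection{Hellinger Affinity Under an Information Constraint}

This subsection recalls the standard fact that bounded Fisher information keeps
nearby densities close.

\begin{lem}\label{lem}
Let the densities $q(x|y)$ be continuous and piecewise differentiable in $y$,
with $\I_x(y)\le G$ for all $y$. Then, for each $a\in\R^m$ and almost every $y$,
\[
\rho\big(q(\cdot|y),\,q(\cdot|y+a)\big)\ge1-\tfrac18\,a^\top Ga .
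\]
\end{lem}

\begin{proof}
Put $g(t)=q(x|y+ta)$. By Remark~\ref{rem:piece} and Fubini's theorem, for almost
every $(x,y)$,
\[
2\big|\sqrt{g(1)}-\sqrt{g(0)}\big|\le\int_{[0,1]\cap\{g>0\}}
\frac{|g'(t)|}{\sqrt{g(t)}}\dd t .
\]
(If $g$ has zeros, integrate from each endpoint to the nearest zero.) Square,
apply the Cauchy-Schwarz inequality in $t$, and integrate over $x$. By
\eqref{eq:hell}, this gives
$8(1-\rho)\le\int_0^1a^\top\I_x(y+ta)\,a\dd t\le a^\top Ga$.
\end{proof}

\subsection{Privacy-Preserving CRLB}

This subsection proves Theorem~2 of \citet{ke2025}, which is \eqref{eq:crlb}
below, together with a finite-difference version.

\begin{thm}[Privacy-preserving CRLB]\label{thm}
Suppose that Assumption~\ref{ass} holds and $H^\top SH$ is invertible. For every
admissible mechanism with $\I_z(y)\le S$ and all $\theta,v\in\R^n$,
\begin{equation}\label{eq:finite}
4\int\big(\sqrt{p_{\theta+v}}-\sqrt{p_\theta}\big)^2\dd z\le v^\top\Sig^{-1}v .
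\end{equation}
Consequently, every unbiased estimate with the classical regularity {\rm(R)}
satisfies
\begin{equation}\label{eq:crlb}
\E\big[(\hat\theta(z)-\theta)(\hat\theta(z)-\theta)^\top\,\big|\,\theta\big]
\ge\Sig .
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1: split the shift.} Let $Hv=a+b$, and write $y=H\theta+w$. The
substitution $w\mapsto w-b$ in \eqref{eq:mix} gives
\[
p_\theta(z)=\int f(w)\,p(z|y)\dd w,\qquad
p_{\theta+v}(z)=\int f(w-b)\,p(z|y+a)\dd w .
\]
Apply the Cauchy-Schwarz inequality in $w$, and then integrate over $z$:
\begin{align*}
\rho(p_\theta,p_{\theta+v})
&\ge\int\sqrt{f(w)f(w-b)}\;\rho\big(p(\cdot|y),p(\cdot|y+a)\big)\dd w\\
&\ge\big(1-\tfrac18a^\top Sa\big)\,\rho\big(f,f(\cdot-b)\big)
\;\ge\;1-\tfrac18\big(a^\top Sa+b^\top Jb\big).
\end{align*}
The second inequality is Lemma~\ref{lem} for the mechanism. The third uses
$\rho\le1$ and Lemma~\ref{lem} for the translates of $f$, whose affinity does
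not depend on the base point. By \eqref{eq:hell}, the left side of
\eqref{eq:finite} is at most $a^\top Sa+b^\top Jb$.

\textbf{Step 2: choose the split.} Let $N=S^{1/2}J^{-1}S^{1/2}+I_m$, and set
\[
r=N^{-1}S^{1/2}Hv,\qquad b=J^{-1}S^{1/2}r,\qquad a=Hv-b .
\]
Then $S^{1/2}a=Nr-(N-I_m)r=r$, and so
\[
a^\top Sa+b^\top Jb=r^\top r+r^\top(N-I_m)r=r^\top Nr=v^\top\Sig^{-1}v .
\]
This proves \eqref{eq:finite}.

\textbf{Step 3: shrink the shift.} By Fatou's lemma and \eqref{eq:finite} with
$tv$ in place of $v$,
\[
v^\top\I_z(\theta)\,v
=\int_{\{p_\theta>0\}}\lim_{t\to0}
\frac{4\big(\sqrt{p_{\theta+tv}}-\sqrt{p_\theta}\big)^2}{t^2}\dd z
\le v^\top\Sig^{-1}v .
\]
Proposition~\ref{prop} with $P=\Sig^{-1}$ gives \eqref{eq:crlb}.
\end{proof}

\begin{rem}
The proof explains the form of the bound. Shifting the input of the mechanism by
$a$ costs at most $a^\top Sa$, and shifting the noise by $b$ costs at most
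$b^\top Jb$. The split in Step~2 satisfies $Sa=Jb$, so it minimizes the total
cost subject to $a+b=Hv$. Since $S$ is never inverted, singular privacy levels
need no separate treatment.
\end{rem}

\begin{rem}
For a differentiable nonlinear system $y=F(\theta)+w$, split
$F(\theta+v)-F(\theta)$ instead of $Hv$. Step~3 then gives the same bound with
$F'(\theta)$ in place of $H$. The variant with an averaged privacy constraint,
mentioned in Remark~5 of \citet{ke2025}, is not part of their theorem and is not
treated here.
\end{rem}

Inequality \eqref{eq:finite} does not use (R). It therefore also yields a bound
for arbitrary unbiased estimates, as in the unconstrained setting
\citep{pitman1979,simons1983}.

\begin{cor}\label{cor}
In Theorem~\ref{thm}, let $\hat\theta$ be any unbiased estimate, with {\rm(R)}
not assumed. Then \eqref{eq:crlb} holds at every $\theta$ where $C$ is finite
and continuous, and at almost every $\theta$ where $C$ is finite.
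\end{cor}

The proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:ex} shows that
exceptional parameters do occur, so (R) cannot simply be deleted from the
theorem.

\section{Conclusion}\label{sec:concl}

This paper derived the privacy-preserving CRLB by splitting a parameter shift
between the measurement noise and the mechanism, and comparing Hellinger
affinities. The resulting inequality \eqref{eq:finite} involves no estimator and
holds for shifts of any size. It may therefore also be useful for lower bounds
on biased identification algorithms.

\appendix

\section{Supplementary Proof}\label{app:proof}

\textbf{Proof of Corollary~\ref{cor}.} Let $P=\Sig^{-1}$, fix $u\ne0$, and put
$v=P^{-1}u$. Suppose that there are $t_k\downarrow0$ and $v_k\to v$ such that
$\theta_k=\theta+t_kv_k$ satisfies $C(\theta_k)\to C(\theta)<\infty$. Such
sequences exist at every continuity point of $C$. They also exist at almost
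every point where $C$ is finite. Indeed, by Lusin's theorem and the Lebesgue
density theorem, almost every such point belongs to, and is a density point of,
a set on which $C$ is continuous. That set meets every open cone with vertex
$\theta$ arbitrarily close to $\theta$.

Let $T=u^\top(\hat\theta-\theta)$. Unbiasedness, the Cauchy-Schwarz inequality
and \eqref{eq:finite} give
\begin{align*}
t_k\,u^\top v_k
&=\int T\big(\sqrt{p_{\theta_k}}+\sqrt{p_\theta}\big)
\big(\sqrt{p_{\theta_k}}-\sqrt{p_\theta}\big)\dd z\\
&\le\Big(\sqrt{u^\top C(\theta_k)u+t_k^2(u^\top v_k)^2}
+\sqrt{u^\top C(\theta)u}\Big)\,\frac{t_k}{2}\sqrt{v_k^\top Pv_k}.
\end{align*}
Divide by $t_k$ and let $k\to\infty$. This gives
$(u^\top v)^2\le(u^\top C(\theta)u)(v^\top Pv)$, that is,
$u^\top C(\theta)u\ge u^\top P^{-1}u$. \qed

\section{An Irregular Unbiased Estimate}\label{app:ex}

This appendix constructs an unbiased estimate with $C(0)=0$ in a model that
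satisfies every hypothesis of Theorem~\ref{thm} except (R).

Take $n=1$, $m=2$, $H=(1,0)^\top$ and $S=I_2$. Let $w=(s\tau,\tau)$, where $s$
and $\tau$ are independent with densities $\kappa(s)=\cos^2(\pi s/2)$ on
$[-1,1]$ and $\lambda(\tau)=\tau^3e^{-\tau}/6$ on $(0,\infty)$. Then
\[
f(w)=\tfrac16\,w_2^2e^{-w_2}\cos^2\Big(\frac{\pi w_1}{2w_2}\Big)
\quad\text{for }|w_1|<w_2,
\]
and $f=0$ elsewhere. Assumption~\ref{ass} holds, and $J$ is finite and
invertible.

Choose a smooth nonzero $\eta$ supported in $[2,3]$. The function
$K(r)=\int\kappa(s)\eta(s+r)^2\dd s$ is supported in $[1,4]$, and we scale
$\eta$ so that $\int K(r)r^{-2}\dd r=1$. For $y_2>0$, put
$h_\pm(y)=\eta(\pm y_1/y_2)/\sqrt{\lambda(y_2)}$. Since $\kappa$ is even,
\begin{equation}\label{eq:ex}
\E[h_\pm(y)^2\mid\theta]=\int_0^\infty K(\pm\theta/\tau)\dd\tau
=\max\{\pm\theta,0\}.
\end{equation}

Take smooth functions $\chi_k$, compactly supported in $\{y_2>0\}$, with
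$\sum_k\chi_k^2=1$ on that half-plane. Put $\psi_{k,\pm}=\chi_kh_\pm$, extended
by zero to $\R^2$, and choose $c_k>0$ such that
\[
\sum_{k,\pm}c_k\big(\|\psi_{k,\pm}\|_\infty^2
+\|\nabla\psi_{k,\pm}\|_\infty^2\big)\le\tfrac18 .
\]
Let the mechanism release the symbol $(k,\pm)$ with probability
$c_k\psi_{k,\pm}(y)^2$, and the symbol $0$ otherwise. These probabilities are
$C^1$ in $y$, with $p(0|y)\ge\frac78$ and $\|\nabla_yp(0|y)\|\le\frac18$. Hence
$\operatorname{trace}\I_z(y)\le\frac48+\frac1{56}<1$, and the privacy constraint
holds.

Define $\hat\theta(k,\pm)=\pm1/c_k$ and $\hat\theta(0)=0$. By \eqref{eq:ex},
$\E[|\hat\theta|\mid\theta]=|\theta|$ and $\E[\hat\theta\mid\theta]=\theta$ for
all $\theta$. Thus $\hat\theta$ is unbiased and vanishes almost surely at
$\theta=0$, so $C(0)=0<\Sig$.

\end{document}
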